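# The Cost of Wait-free Read-only Lookups in Dynamic Hash Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many reads a lookup in a concurrent hash table needs in the worst case if it may not write to shared memory. For $n$ keys from a universe of size $n^2$, stored in $O(n)$ words of $O(\log n)$ bits, we prove a lower bound of $\log\log n-\log\log\log n-O(1)$. It holds for one reader, one updater and $n^2$ updates, however slow the updates may be. In particular, constant lookup time requires $n^{1+\Omega(1)}$ such words.

We also give a deterministic linearizable table in linear space whose read-only lookups take $O(\log\log n)$ reads, provided a word can hold a constant number of keys and update counters. Under this proviso, and for words of polylogarithmic length, our bounds match up to a constant factor from linear space upwards. The algorithm is meant to settle the lookup cost. Its updates are lock-free but slow, and its hash functions are not explicit.

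*Keywords & Phrases:* Hash tables, Wait-free, Invisible readers, Lower bounds

## 1 Introduction

Lookups are usually the most frequent operations on a shared hash table. One would like them to take constant time, to leave shared memory untouched, and to finish whatever the other processes do. We investigate whether a table of linear size can offer all three.

### Read-only and wait-free lookups

An operation is *wait-free* if it ends within finitely many of its own steps. It is *read-only* if all its accesses to shared memory are reads.

Our question comes from the table of Gao, Groote and Hesselink [9]. Their procedure *find* is read-only until it meets an entry that has been migrated to a new table. It then calls *refresh*, which writes, and starts again. The introduction of [9] lists *find* as wait-free. Every migration can send it back, however, and *getAccess* can starve, so Section 5.3 of that paper concludes only that it is lock-free.

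Could a better form of migration avoid both the writes and the restarts? The difficulty is that an updater cannot know that a read-only lookup exists. Between two of its reads, the table may be rebuilt any number of times.

Either requirement alone is easy to meet, by standard means. Let a single updater alternate between two static tables with constant lookup time [8]. A read-only lookup can check a version number and retry. A lookup that may write can announce its key first. If every update begins by answering the announced lookups, a lookup whose table is overwritten will find its answer waiting.

### Concurrent hash tables

We show that the two requirements together have a price. With $s$ words of $w$ bits, the optimal worst-case number of reads is

$$\Theta\left(\log\Bigl(2+\frac{\log n}{\log (sw/n)}\Bigr)\right).$$

This holds for at least $n^2$ possible keys and updates, and for words of polylogarithmic length that can hold a few keys and update counters. Section 2 has the exact statements. In linear space the bound is $\Theta(\log\log n)$.

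For the lower bound, an adversary simulates many sleeping lookups. It keeps those that are about to read from a small set of words and deletes the keys of the others. In the end, many lookups have to answer on the basis of too few bits.

The algorithm guides a lookup through groups of keys whose sizes drop from $k^2$ to $k$ in each step. Every group serves its oldest keys, so a direction that was once right stays right. Keys that risk being excluded from too many groups obtain their seniority before they are inserted.

### Performance, comparison, and earlier work

The best worst-case bound in linear space that we can extract from earlier work is $O(\log u)$, for a universe of size $u$. The online matchings of Feldman, Friedman and Pippenger [7] give every key a permanent slot among $O(\log u)$ candidates, and a lookup can read them all; see also Bauwens and Zimand [4]. Nonadaptive lookups of this kind need logarithmic time [12]. For polynomial universes our bound is exponentially smaller.

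The recent table of Attiya, Oshman and Schiller [2] has wait-free lookups and far cheaper updates than ours. Its lookups may write, and they scan a whole run of occupied cells. Attiya et al. [1] prove an impossibility result for wait-free lookups, assuming history independence and very little spare memory. Lower bounds for read-only operations are known for large registers [6, 16, 17] and for snapshots [15]. We know of no earlier superconstant bound for general dictionaries with unrestricted update time.

Hu, Kuszmaul, Kuszmaul and Liang [10], improving on Yingchareonthawornchai and Zuzic, prove that deterministic sequential dictionaries in linear space need $\Omega(\log\log n)$ amortized time. That bound charges the updates. When updates are free, sequential lookups take constant time [8]. The cost that we find is therefore due to concurrency.

We borrow several tools:

- The lower bound uses cell sampling [14].
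- The assignment of slots is that of [7]. Naming a slot relative to its key is the idea of tiny pointers [5].
- Reserving resources for endangered absent keys is an idea from online routing and matching [4, 13].
- Writing in the order opposite to reading goes back to Lamport [11].
- The cooperation between updaters follows Barnes [3].

### Overview of the paper

Section 2 fixes the model and states the results. Section 3 presents the algorithm. Sections 4 and 5 prove its safety and progress. Section 6 proves the lower bound and depends only on Section 2. Section 7 concludes, and Appendix A supplies the hash functions.

## 2 The interface

The table represents a partial function on a universe $U$ of $u\ge 8$ keys, called addresses in [9]. A key is *present* if it has a value. The clients never make more than $n\le u$ keys present.

As in [9], *find* returns the value of a key, or **null**. The *updates* are *insert*, which fails on a present key, *delete*, which fails on an absent key, and *assign*, which inserts or overwrites. All operations must be linearizable: each appears to take effect at one moment during its call.

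There are $P\ge2$ asynchronous processes. Shared memory is an array of $s\ge n$ words of $w\ge\ell$ bits, where $\ell=\lceil\log u\rceil$. Logarithms are binary. Values have $O(\ell)$ bits. A read returns one word. Local computation is free, including the evaluation of fixed functions.

A table has *lookup cost* $t$ if *find* is read-only and never makes more than $t$ reads.

**Theorem 1.** Suppose that updates terminate when run alone, and that the table is linearizable with lookup cost $t$ in all executions with at most $n^2$ updates. Put $\mu=\min(n,u/n)$. Then

$$\bigl(256\,(t+1)\,sw/n\bigr)^{2^{t+1}}>\mu .$$

Consequently, if $\mu>1$,

$$t\;\ge\;\log\frac{\log\mu}{\log(sw/n)}-5 .$$

Here the updater may use any primitives, any amount of time and any amount of private memory. The reader may run a registration procedure, such as *getAccess* of [9], before the updates begin. The theorem also covers randomized tables whose guarantees hold for every outcome of the coins, since the coins can then be fixed.

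**Theorem 2.** There is a constant $c$ such that, if $w\ge c\log(uTP)$, the following deterministic tables exist for executions with at most $T$ updates. They are linearizable, and their updates are lock-free and use compare&swap.

- (a) A table of $O(n+P)$ words with lookup cost $O(\log\log u)$.
- (b) For every integer $\kappa$ with $\ell^2\le\kappa\le u$, a table of $O(\kappa n+P)$ words with lookup cost $O(\log(2+\log n/\log\kappa))$.

**Corollary.** Let $u,T\ge n^2$, $P\le n$ and $c\log(uTP)\le w\le(\log n)^{O(1)}$. Let $s/n$ exceed a suitable constant. Then the optimal lookup cost is $\Theta(\log(2+\log n/\log(sw/n)))$.

**Proof.** The lower bound follows from Theorem 1 and $t\ge1$. If $s/n=O(\ell^2)$, the expression is $\Theta(\log\log n)$ and (a) applies. Otherwise use (b) with $\kappa=\min(u,\Theta(s/n))$, and note that $\log w=O(\log\kappa)$. ∎

## 3 The algorithm

We describe variants (a) and (b) together. Until Section 3.5 there is a single updater.

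Every present key is stored with its value in one *slot*, from which it never moves. An *index* tells a lookup which slot to inspect. The index only has to be right for keys that are present throughout the lookup.

### 3.1 Hashing

There are $8n$ slots. Let $\Delta$ be the least power of two with $\Delta\ge3\ell+8$. Key $x$ has candidate slots $f_0(x),\dots,f_{\Delta-1}(x)$. Write $\Gamma(X)$ for the set of all candidate slots of the keys in $X$. We require

*Ax1:* $\quad |X|\le2n\;\Rightarrow\;|\Gamma(X)|\ge2|X|$.

The index has levels $0,\dots,r$. In variant (a), put $\kappa=\ell$ and $\eta_0=1/8$. In variant (b), put $\eta_0=\kappa^{-1/4}$. In both, put

$$k_0=1,\qquad k_i=\kappa^{2^{i+1}},\qquad \eta_i=k_i^{-1/4}\quad(i\ge1).$$

Let $r\ge1$ be least with $k_r\ge n$. Level $r$ consists of one cell, the *root*.

A level $i<r$ consists of $D_i=\Theta(\ell/\eta_i)$ arrays of $O(n/(k_i\eta_i))$ cells each. We take $D_0$ to be a multiple of $\Delta$. For $0\le j<D_i$, key $x$ *lies in* one cell $h_{i,j}(x)$ of array $j$.

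A set $W$ *endangers* a key $y\in U$ at level $i$ if more than $\eta_iD_i/2$ of the cells $h_{i,j}(y)$ each contain at least $k_i$ keys of $W\setminus\{y\}$. We require, for every $i<r$,

*Ax2:* $\quad |W|\le3n\;\Rightarrow\;W$ endangers at most $|W|/(4k_i)$ keys at level $i$.

Appendix A shows that both axioms can be satisfied. Let $E(W)$ be the set of keys that $W$ endangers at some level. The operator $E$ is monotone. Since $k_i\ge2^i$, we have

$$|W|\le3n\;\Rightarrow\;|E(W)|\le|W|/2. \tag{1}$$

### 3.2 Stamping of keys

Let $S$ be the updater's set of inserted keys. The set $W$ of *tracked* keys is the least set with $S\subseteq W$ and $E(W)\subseteq W$. It is obtained from $S$ by adding endangered keys until none is left outside.

Every tracked key has a *stamp*, drawn from an increasing counter. A smaller stamp means an older key. A key keeps its stamp as long as it is tracked, even if it is inserted or deleted meanwhile.

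A deletion can only shrink $W$. An insertion extends $W$ by a set $G$, whose keys receive new stamps in the following order. Choose a key of $G\setminus E(G)$, place it last, and order the rest of $G$ in the same way.

At a level $i<r$, the *members* of a cell are the $2k_i-1$ oldest tracked keys that lie in it, or all of them if there are fewer. The *limit* of the cell is the least stamp of a tracked key that lies in it without being a member. If there is no such key, the limit is $\infty$. Thus, for a tracked key $x$ that lies in the cell,

$$x\text{ is a member}\iff \mathit{stamp}(x)<\mathit{limit}. \tag{2}$$

All tracked keys are members of the root.

### 3.3 Data structure

Every $x\in S$ has a *pointer* $\pi(x)<\Delta$ and owns slot $f_{\pi(x)}(x)$. Different keys own different slots.

A cell of level 0 has at most one member. Suppose that $h_{0,j}(x)$ has member $x\in S$.

- In variant (b), the cell holds $\pi(x)$.
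- In variant (a), it holds the single bit $\mathit{code}(\pi(x),j)$. These bits are packed $\ell$ to a word.

The other cells of level 0 hold zero. Here $\mathit{code}(\pi,j)$ is the inner product modulo 2 of the binary representations of $\pi$ and $j\bmod\Delta$. This is a repeated Hadamard code, so the codes of two different pointers differ for exactly half of the $j<D_0$.

A cell of level $i+1$ occupies one word. It holds its limit (the root needs none) and a *hint*, which is a list $J$ of array numbers of level $i$. The hint must satisfy the appropriate condition below.

*Hi1* ($i\ge1$): $J$ has length 9, and every member $x$ of the cell is a member of $h_{i,j}(x)$ for some $j$ in $J$.

*Hi2* ($i=0$, variant b): the same, with length 20.

*Hi3* ($i=0$, variant a): $J$ has length $m=\lceil32\ln(4\kappa^4\Delta)\rceil$. For every member $x\in S$ and every pointer $\pi'\ne\pi(x)$, we have $\sum_{j\text{ in }J}\xi_j>0$, where

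$$\xi_j=\begin{cases}-1&\text{if $x$ is not a member of }h_{0,j}(x),\\ +1&\text{if it is, and }\mathit{code}(\pi(x),j)\ne\mathit{code}(\pi',j),\\ 0&\text{otherwise.}\end{cases}$$

Initially $S$, $W$ and all slots are empty. The limits are $\infty$ and the hints are arbitrary.

### 3.4 Primary procedures

Procedure *find* reads one word at a time. Any number of updates may take place between two reads.

```
   proc find(x) =
1:   J := hint of the root ;
     for i := r-1 downto 1 do
2:     read the cells h[i,j](x) for j in J ;
       J := the hint that was read together with the largest limit
     end ;
3:   read the cells h[0,j](x) for j in J ;
     (a) Q := { a pointer whose code agrees best with the bits read } ;
     (b) Q := the set of pointers read ;
     for q in Q do
4:     read slot f[q](x) ; if it holds (x,v) then return v end
     end ;
     return null .
```

Ties are broken arbitrarily. The updater uses an auxiliary procedure *publish*. It recomputes $W$, the stamps and the hints for the current $S$. It then writes all of level 0, then all of level 1, and so on up to the root.

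```
   proc insert(x,v) =
     if x in S then return false end ;
     choose the pointer of x so that Sl1 below is preserved ;
     add x to S ;
5:   publish() ;
6:   write (x,v) into the slot of x ;
     return true .

   proc delete(x) =
     if x not in S then return false end ;
7:   clear the slot of x ;
     remove x from S ;
8:   publish() ;
     return true .
```

Procedure *assign* overwrites the slot of $x$ if $x\in S$, and calls *insert* otherwise.

### 3.5 Concurrent updates

Several updaters cooperate to simulate the single one. Its data are $S$, $W$, the stamps, the pointers and the counter. We keep these in shared memory in two copies. Update number $e$ consults copy $e\bmod2$ and rewrites the other one.

An update is then a sequence of writes determined by the operation and by a copy that the update does not change. We add a last write, which puts the result in a word belonging to the caller.

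The writes of all updates are numbered consecutively. Every word gets an extra field, ignored by *find*, for the number of the last write to it. A control word $Z$ describes the current write: its number $\nu$, target and contents, the update to which it belongs (number, operation, caller), and its position in that update. Initially it describes a completed dummy update, and all numbers are 0.

A caller first reads its result word, and then runs the following loop.

```
     loop
9:     read Z ;
10:    read the target ; if its number is less than that of the write,
         try to perform the write by compare&swap ;
11:    if the own result word has changed then return the result end ;
12:    compute the next write of the current update or, if that update
         is complete, the first write of the own operation ;
       try to install it in Z by compare&swap
     end .
```

## 4 Correctness (Safety)

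### 4.1 Main properties

We first show that the updater can always make the choices asked of it. Let $O$ be the set of owned slots. The invariants needed are:

*Sl1:* $\quad X\subseteq U\setminus S\;\wedge\;|X|\le2n\;\Rightarrow\;|\Gamma(X)\setminus O|\ge|X|$.

*Tr1:* $\quad |W|\le2n$.

*Tr2:* A member of a cell remains a member as long as it is tracked.

*Tr3:* At every level $i<r$, a tracked key is a member of all but at most $\eta_iD_i$ of its cells.

In the implementation, we call a key present when a slot holds it. The central property is:

*Fi1:* If $x$ is present throughout a call of *find*$(x)$, then $\pi(x)\in Q$ after line 3.

For the simulation of Section 3.5 we need:

*Up1:* While $Z$ has number $\nu$, the writes performed are $1,\dots,\nu-1$ and possibly $\nu$, each once and in this order.

### 4.2 Proofs

**Proof** of *Sl1* (after [7]). Initially it follows from *Ax1*. Deleting $x$ frees a slot in $\Gamma(\{x\})$. For a set $X$ containing $x$, this slot comes in addition to the $|X|-1$ free slots guaranteed for $X\setminus\{x\}$. So deletions preserve *Sl1*.

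Consider the insertion of $x$. The function $\varphi(X)=|\Gamma(X)\setminus O|-|X|$ is submodular. Call $X\subseteq U\setminus S$ *tight* if $|X|\le2n$ and $\varphi(X)=0$. By *Ax1*, a tight set has at most $|O|\le n$ elements. Hence *Sl1* applies to the union and the intersection of two tight sets, and submodularity shows that the union is tight.

Let $K$ be the largest tight set that avoids $x$. Since $\varphi(K\cup\{x\})\ge0$, key $x$ has a free candidate slot outside $\Gamma(K)$. Give this slot to $x$. On tight sets that avoid $x$, the value of $\varphi$ does not change. On the other sets it drops by at most one. ∎

**Proof** of *Tr1*. Add endangered keys to $S$ one at a time, and suppose that a set $W'$ of $2n+1$ keys is reached. At least $n+1$ keys were added. By monotonicity they all belong to $E(W')$, which contradicts (1). ∎

It follows that (1) applies to every subset of $G$. The order in Section 3.2 therefore exists.

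**Proof** of *Tr2*. New stamps exceed all earlier ones. So the set of tracked keys older than a given tracked key never grows. ∎

**Proof** of *Tr3*. By *Tr2* it suffices to consider the update in which a key $y$ becomes tracked. Let $W$ be the previous tracked set. Let $G_y$ consist of $y$ and the keys of $G$ placed before it.

We have $y\notin E(W)$, because $E(W)\subseteq W$. We have $y\notin E(G_y)$ by the choice of the order. Hence all but at most $\eta_iD_i$ of the cells of $y$ at level $i$ contain at most $k_i-1$ keys of $W$ and at most $k_i-1$ other keys of $G_y$. In each such cell, $y$ is among the $2k_i-1$ oldest. ∎

**Proof** that hints exist. Choose the entries of $J$ independently and uniformly. A cell of level $i+1$ has at most $2k_{i+1}$ members; for the root this follows from *Tr1*.

By *Tr3* and $\kappa\ge3$, condition *Hi1* fails with probability at most $2k_i^2\eta_i^9=2k_i^{-1/4}<1$. Likewise, *Hi2* fails with probability at most $2\kappa^4\kappa^{-5}<1$.

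For *Hi3*, each $\xi_j$ has expectation at least $(\frac12-\frac18)-\frac18=\frac14$. By Hoeffding's inequality, a given pair $x,\pi'$ fails with probability at most $e^{-m/32}\le1/(4\kappa^4\Delta)$. There are at most $2\kappa^4\Delta$ pairs. ∎

**Proof** of *Fi1*. Number the calls of *publish*. A cell has *version* $v$ if call $v$ was the last to write it. Versions never decrease, and at any moment a cell of level $i$ has a version at least that of every cell of level $i+1$.

Line 5 precedes line 6, and line 7 precedes line 8. All versions seen by the lookup therefore belong to one interval of versions in which $x\in S$. In this interval, $\mathit{stamp}(x)$ and $\pi(x)$ are constant and *Tr2* applies to $x$.

We claim that $J$ always comes from a cell of which $x$ was a member in the version read. This is true in line 1. Suppose that it is true before line 2, for version $v$. By *Hi1*, key $x$ is a member in version $v$ of one of the cells about to be read. That cell is read in a version at least $v$. By *Tr2* and (2), the limit found there exceeds $\mathit{stamp}(x)$. So does the largest limit found. Since $x$ lies in all these cells, (2) shows that $x$ is a member of the chosen cell in the version read. This proves the claim.

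At line 3, therefore, *Hi2* or *Hi3* holds for $x$ in some version $v$. Every cell of level 0 that had member $x$ in version $v$ still has it when it is read. In variant (b), one of the cells read thus holds $\pi(x)$. In variant (a), the number of bits that agree with $\pi(x)$ exceeds the number that agree with any $\pi'\neq\pi(x)$ by at least $\sum\xi_j>0$. ∎

**Proof** of *Up1*. We use induction over the execution. A compare&swap for write $\nu'$ succeeds only on a target whose number is less than $\nu'$. So it succeeds only if that write has not been performed, and then $\nu'$ is the current number.

After line 10, the write read in line 9 has been performed. Indeed, a failed compare&swap means that this write or a later one has changed the target. Hence $Z$ advances only after its write is done. ∎

If line 12 succeeds, $Z$ has not changed since line 9. By *Up1*, no other word has changed since line 10. The next write was thus computed from the true state, and line 11 ensures that no operation is started twice. The processes therefore produce an execution of the single updater, in which the writes of each update occur during its call.

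### 4.3 Linearizability

An update takes effect when it writes a slot. A failing update takes effect at any moment of its execution by the single updater.

A lookup that returns a value takes effect at its last read. If a lookup of $x$ returns **null**, then *Fi1* shows that $x$ was absent at some moment of the call, and the lookup takes effect at that moment.

## 5 Correctness (Progress)

### 5.1 The cost of find

Procedure *find* makes at most $1+9(r-1)$ reads before line 3. After that it makes at most $m+1=O(\log\ell)$ reads in variant (a), and at most 40 in variant (b). If $r\ge2$, then $k_{r-1}<n$, so that $2^r<\log n/\log\kappa$. This gives the lookup costs of Theorem 2.

Level $i<r$ has $O(n\ell/(k_i\eta_i^2))$ cells. For $i\ge1$ this is $O(n\ell\kappa^{-2^i})$, which sums to $O(n)$. Level 0 takes $O(n\ell)$ bits in variant (a), and $O(n\ell\sqrt\kappa)=O(\kappa n)$ words in variant (b). The slots, the updater's data and the result words take $O(n+P)$ words.

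Stamps are at most $2nT$, hints have $O(\ell)$ bits, and write numbers are $O(sT)$. So every word needs $O(\log(uTP))$ bits.

### 5.2 Progress of the updates

During every complete pass through lines 9–12, some process advances $Z$. Each update is started once and consists of $O(s)$ writes. Hence the updaters cannot keep taking steps without some call returning. The updates are lock-free, and Theorem 2 is proved.

### 5.3 Unbounded executions

With a single updater, the bound $T$ is needed only for the limits. We can avoid these by placing the root directly above level 0 in variant (b). Its hint then needs $O(1+\log n/\log\kappa)$ entries to make $2n\eta_0^{|J|}<1$, and it still has $O(\ell)$ bits. The updater remembers only the order of the stamps.

This gives lookup cost $O(1+\log n/\log\kappa)$ in $O(\kappa n)$ words, for executions of any length. For $\kappa\ge n^{\varepsilon}$ the cost is $O(1+1/\varepsilon)$.

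## 6 The failure of constant time

We now prove Theorem 1. Let the reading process finish its registration, if any. Its first call of *find*$(x)$ is then a decision tree. The inner nodes name words, the edges are contents, and the leaves say "present" or "absent". We pad or cut all branches to length $t$, labelling cut branches arbitrarily.

Put $\rho=256(t+1)sw/n$, and assume for a contradiction that $\rho^{2^{t+1}}\le\mu$. Define

$$N=\lfloor n/(t+1)\rfloor,\qquad d_t=\rho,\qquad d_{i-1}=\rho\,d_i^2 .$$

Then $\rho d_0=\rho^{2^{t+1}}$. Since $t+1\le\rho\le n$, we have $N\ge n/(2t+2)$. It follows that

$$\rho\ge128\,sw/N\ge128\,w,\qquad d_0\le N,\qquad Nd_0\le u\le2^w,\qquad t\le w. \tag{3}$$

### 6.1 The adversary

Fix a sequence of $\lfloor d_0\rfloor$ disjoint *blocks* of $N$ keys. The adversary makes the following independent random choices in advance:

- a uniform bit $b(x)$ for every key $x$;
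- for $1\le i\le t$, a set $C_i$ that contains each word independently with probability $\varepsilon_i=N/(sd_i)$.

A *reader* is a key together with a node of its tree. It is *poised* at the word named by that node. Readers exist only in the adversary's simulation. A *batch* of level $i$ consists of $N$ readers at depth $i$, with distinct keys. A word is *popular* in a batch if more than $d_i$ of its readers are poised there, where $i-1$ is the level of the batch. To *drop* a reader is to forget it and to delete its key if that is present.

The adversary calls *collect*$(t)$ on the empty table, running every update to completion.

```
   proc collect(i) : batch of level i =
     if i = 0 then
20:    take the next block and insert its keys x with b(x) = 1 ;
       return the readers of all N keys, at their roots
     end ;
     stock := empty ;
     while stock has fewer than N readers do
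21:    Y := collect(i-1) ;
22:    move to stock the readers of Y that are poised at a word
         that belongs to C[i] or is popular in Y ;
23:    drop the other readers of Y
     end ;
24:  drop all but the N readers of stock with the smallest keys ;
25:  inspect once, in order of location, each word at which a reader
       of stock is poised, and advance these readers by one edge ;
     return stock .
```

At any time there are at most $t$ stocks of fewer than $N$ readers, and one further batch being formed or distributed. So at most $(t+1)N\le n$ keys are present.

The table may learn $C_i$ from the deletions and try to steer readers away from it. We show that the readers receive too little information for this.

The *trace* of a call is the sequence of contents obtained in line 25, including those of its recursive calls. Given $C_1,\dots,C_i$, the result of *collect*$(i)$ is determined by its first block and its trace. We may thus choose any first block and any string of $\lfloor5N/d_i\rfloor$ word contents, and run *collect*$(i)$ without a table, letting line 25 consume the string. If the call returns before the string or the blocks run out, its result is a *candidate* of level $i$.

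The set of candidates of level $i$ depends only on $C_1,\dots,C_i$. By (3), its size is at most

$$2^w\cdot2^{5Nw/d_i}\le2^{6Nw/d_i}. \tag{4}$$

### 6.2 Main properties

The random choices can be fixed so that the following hold for $1\le i\le t$.

*Ad1:* $\quad|C_i|\le2N/d_i$.

*Ad2:* From every candidate of level $i-1$, line 22 keeps at least $\varepsilon_iN/4$ readers.

*Ad3:* Every candidate of level $t$ contains a reader whose leaf disagrees with the bit $b(x)$ of its key, where 1 stands for "present".

For such choices we have, for $0\le i\le t$:

*Ad4:* A call of *collect*$(i)$ with at least $d_0/d_i$ blocks available terminates. It uses at most $d_0/d_i$ blocks, and its trace has length at most $5N/d_i$. In particular, it returns a candidate.

**Proof** of *Ad1*–*Ad3*. We show that each of these $2t+1$ assertions fails with probability at most $4^{-w}$. This suffices because $t\le w$.

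For *Ad1*, the expected size of $C_i$ is $N/d_i\ge d_0/d_i\ge\rho\ge128w$. By the Chernoff bound, twice this size is exceeded with probability at most $e^{-128w/3}$.

For *Ad2*, fix $C_1,\dots,C_{i-1}$ and a candidate of level $i-1$. If at least $N/2$ of its readers are poised at popular words, enough readers are kept. Otherwise consider the readers kept at unpopular words. Their number is a sum of independent variables in $[0,d_i]$, one for each word, with expectation at least $\varepsilon_iN/2$. By the Chernoff bound, it is less than $\varepsilon_iN/4$ with probability at most

$$\exp\Bigl(-\frac{\varepsilon_iN}{16d_i}\Bigr)=\exp\Bigl(-\frac{\rho N^2}{16\,s\,d_{i-1}}\Bigr)\le\exp\Bigl(-\frac{8Nw}{d_{i-1}}\Bigr).$$

By (4), some candidate fails with probability at most $2^{-2Nw/d_{i-1}}\le4^{-w}$.

For *Ad3*, the candidates do not depend on $b$. Each agrees with $b$ on all its keys with probability $2^{-N}$. By (3) and (4), the total probability is at most $2^{6Nw/\rho-N}\le2^{-N/2}\le4^{-w}$, since $N\ge\rho\ge128w$. ∎

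**Proof** of *Ad4*. For $i=0$, one block is used and the trace is empty. Let $i\ge1$. As long as enough blocks remain, line 21 returns a candidate by induction, so *Ad2* applies to it. The stock is therefore full after at most

$$\Bigl\lceil\frac4{\varepsilon_i}\Bigr\rceil\le\frac{5sd_i}{N}\le\frac{\rho d_i}{5}=\frac{d_{i-1}}{5d_i}$$

rounds. Each round needs at most $d_0/d_{i-1}$ blocks, so enough blocks do remain. Together, the rounds contribute at most $N/d_i$ contents to the trace.

Before line 24 the stock has fewer than $2N$ readers. Every word that was popular in some round accounts for more than $d_i$ of them, so there are at most $2N/d_i$ such words. By *Ad1*, line 25 inspects at most $4N/d_i$ words in all. The trace thus has length at most $5N/d_i$. ∎

### 6.3 The contradiction

By *Ad4*, the call *collect*$(t)$ returns a candidate after at most $2Nd_0/\rho\le n^2$ updates. By *Ad3*, this candidate contains a reader whose leaf disagrees with $b(x)$, where $x$ is its key.

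Now perform the same updates again, with one real call of *find*$(x)$. Start this call just after line 20 has handled the block of $x$. Schedule its reads at the moments when line 25 advanced the simulated reader. The call does not write, so the updater behaves as before and the call follows the same branch.

This reader was never dropped. Hence $x$ is present throughout the call if $b(x)=1$, and absent throughout if $b(x)=0$. The call thus gives a wrong answer or needs more than $t$ reads. This proves the first inequality of Theorem 1.

The second inequality is trivial if $t\ge w$. Otherwise $sw/n\ge\max(2,t+1)$, so $\rho\le(sw/n)^{10}$. The first inequality then gives $20\cdot2^t\log(sw/n)>\log\mu$, and the second follows. ∎

## 7 Conclusions

In near-linear space, with words of polylogarithmic length and at least $n^2$ possible keys, no form of migration gives lookups that are both read-only and of constant worst-case cost. A table in the style of [9] must let its lookups write, or accept that some of them take longer. If a word can count the updates, $\Theta(\log\log n)$ reads are necessary and sufficient.

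Our lower bound concerns the worst case and says nothing about expected time. Our algorithm may rewrite its whole index in one update, and we have not bounded its local computation. It remains open whether the optimal lookup cost can be combined with fast updates, and whether it can be reached in linear space for executions of unbounded length.

## A The hash functions

**Proof** that *Ax1* can be satisfied. Choose all $f_q(x)$ independently and uniformly. If a set of $a\le2n$ keys violates *Ax1*, its candidate slots lie within some set of $2a$ slots. This happens for some set of keys with probability at most

$$\sum_{a=1}^{2n}u^a(8n)^{2a}\Bigl(\frac{2a}{8n}\Bigr)^{\Delta a}\le\sum_{a\ge1}2^{(3\ell+6-\Delta)a}<1. \qquad∎$$

**Proof** that *Ax2* can be satisfied. Fix a level below the root and omit its subscript, so that $k\le n$. Put $\alpha=\eta/64$ and $g=2\lceil3n/k\rceil$. Take any $D\ge2(\ell+2)/\alpha$ and arrays of $\lceil11g/\alpha\rceil$ cells. Choose all $h_j(x)$ independently and uniformly.

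Say that a pair $(x,j)$ with $x\in X$ *collides* in $X$ if $h_j(x)=h_j(y)$ for another $y\in X$. We first obtain the usual expansion property:

(5) In every nonempty set $X$ of at most $g$ keys, fewer than $\alpha D|X|$ pairs collide.

Reveal the values $h_j(x)$ for $x\in X$ one by one. Each repeats an earlier value with conditional probability at most $\alpha/11$. So the probability of at least $\alpha D|X|/2$ repeats is at most

$$(2e/11)^{\alpha D|X|/2}\le2^{-(\ell+2)|X|}.$$

The sum over all nonempty $X$ is less than 1. There are at most twice as many colliding pairs as repeats, so we can fix functions that satisfy (5).

Now let $|W|\le3n$. If $|W|<k$, no key is endangered. Otherwise put $a=\lceil|W|/k\rceil\le2|W|/k$, and suppose that more than $|W|/(4k)\ge a/8$ keys are endangered. Let $Y$ consist of $\lceil a/8\rceil$ of them. Form $X$ by adding to $Y$ a sample of $a$ independent uniform keys of $W$. Then $|X|\le2a\le g$.

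There are more than $\eta Da/16$ pairs $(y,j)$ with $y\in Y$ whose cell contains at least $k$ keys of $W\setminus\{y\}$. Each of them collides in $X$ with probability at least

$$1-(1-k/|W|)^a\ge1-1/e>1/2.$$

For some sample, therefore, more than $\eta Da/32=2\alpha Da\ge\alpha D|X|$ pairs collide. This contradicts (5). ∎
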